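# How Many Hypotheses Must Be Examined to Bound Diagnostic Probabilities under Negative Synergy

Claude

*Autonomous unpublished manuscript*

## Abstract

Search-based diagnosis evaluates some disease hypotheses exactly and uses qualitative knowledge to bound the rest. Henrion's TopN algorithm does this under negative product synergy, that is, for log-submodular likelihoods. This paper determines the worst-case limit of all such methods, when the likelihood is positive, is accessible only by evaluating hypotheses, and only evaluations are counted. With $n$ diseases, guaranteed bounds of accuracy $\varepsilon$ take $\Theta(2^n/\sqrt{\varepsilon n})$ evaluations for $1/n\le\varepsilon\le 1/2$. The lower bound holds however the hypotheses are chosen. The matching search is randomized, but its bounds are always valid. If the synergies alternate in sign up to a fixed order $r$, the answer is $\Theta(\min\{2^n,\varepsilon^{-1/r}2^n/\sqrt n\})$. For leaky noisy-OR networks, $O(\log^3(1/\varepsilon)\,2^n/\sqrt n)$ evaluations suffice. The bounds of TopN itself can require $\Omega(2^n)$ evaluations even at fixed accuracy.

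## 1 INTRODUCTION

In a diagnostic belief net it is easy to compute the joint probability of the findings and one complete disease hypothesis. An absolute posterior probability requires the sum of $2^n$ such terms. Henrion (1991) showed how to bound this sum from a partial search. His TopN algorithm rests on a qualitative property, negative product synergy (NPS): the factor by which a disease raises the likelihood of the findings can only decline as other diseases are added. He showed that NPS can replace the noisy-OR assumption in his bounding theorems. He also observed that the resulting intervals were often much wider than the actual errors of his estimates.

These results raise three questions. How much could better bounding theorems save? Is anything lost by passing from the noisy OR to NPS? Must guaranteed bounds lag behind estimates? I answer them in the worst case, counting the hypotheses that are evaluated.

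One line of work uses the numerical form of the noisy OR directly, as in Quickscore (Heckerman, 1989) and the variational bounds of Jaakkola and Jordan (1999). Such methods fall outside the model studied here. Another treats general log-submodular distributions through evaluations. Djolonga and Krause (2014) bound the normalizing sum by products, much as TopN does. Gotovos, Hassani and Krause (2015) give conditions for rapid sampling, and Djolonga, Jegelka and Krause (2018) approximate the logarithm of the sum for special families. An exponential lower bound follows, by rescaling, from the hardness of submodular maximization (Feige, Mirrokni & Vondrák, 2011). I know of no earlier method that bounds the sum within a constant factor, for every log-submodular distribution, using $o(2^n)$ evaluations.

Two classical results are closer in form to the answer found here. Hansel (1966) showed that identifying a monotone Boolean function takes $\Theta(2^n/\sqrt n)$ evaluations. A convex function of one variable can be enclosed with error of order $k^{-2}$ from $k$ evaluations (Rote, 1992). Under NPS these two laws combine. Below a constant multiple of $2^n/\sqrt n$ evaluations, nothing useful can be guaranteed. After $k\,2^n/\sqrt n$ evaluations, for $k$ between a large constant and a small multiple of $\sqrt n$, the best worst-case error has order $k^{-2}$. Each further order of synergy with the sign of the noisy OR adds one to the exponent.

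I first define these classes of networks and state the main theorem. Next come the networks that give the lower bounds. I then describe a search that attains them, and prove the structural fact behind it: few hypotheses can be both highly probable and subject to strong synergy. The last section draws consequences for noisy ORs, for estimation, and for finding the most probable hypothesis.

## 2 NOTATION

There are $n\ge2$ marginally independent diseases, with priors strictly between 0 and 1. A *hypothesis* is the set $x$ of diseases present, all others being absent. Toggling disease $i$ in $x$ gives $x^i$, and toggling every disease of a set $I$ gives $x^I$.

The evidence is $F$, and I assume throughout that $P(F\mid x)>0$. Put

$$w(x)=P(x)P(F\mid x),\qquad \varphi=\ln w,\qquad Z=\sum_x w(x)=P(F),\qquad B=\frac{2^n}{\sqrt n}. \qquad [1]$$

The weight $w$ is proportional to Henrion's relative probability. At most $B$ hypotheses have any given size.

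A *fraction* of the hypotheses always refers to the uniform distribution on all $2^n$ of them. A hypothesis is *balanced* if its size is within $n/200$ of $n/2$. The unbalanced fraction is exponentially small. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and in particular do not depend on $r$.

## 3 SYNERGIES OF HIGHER ORDER

For disjoint sets $x$ and $I$, the *synergy* of $I$ at $x$ is

$$\partial_I\varphi(x)=\sum_{J\subseteq I}(-1)^{|I|-|J|}\varphi(x\cup J). \qquad [2]$$

Its *order* is $|I|$. The priors cancel at orders two and above.

**Definition 1 (NPS$_r$):** For $r\ge2$, a network with its evidence is in the class NPS$_r$ if $(-1)^{|I|}\partial_I\varphi(x)\le0$ whenever $2\le|I|\le r$.

NPS$_2$ says that $\varphi$ is submodular. This is Henrion's NPS condition on the evidence, or equivalently declining marginal explanatory power. Sign conditions of higher order were studied by Foldes and Hammer (2005). Henrion also assumes positive influences (POS), meaning that $P(F\mid x)$ is nondecreasing in $x$. The upper bounds below do not need POS, and the lower bounds hold even when it is assumed.

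A two-layer noisy-OR network (BN2O) with positive leaks is in NPS$_r$ for every $r$. An absent finding contributes an affine term to $\varphi$. A present finding contributes

$$\ln\Big(1-c\prod_{i\in x}\rho_i\Big)=-\sum_{m\ge1}\frac{c^m}{m}\prod_{i\in x}\rho_i^m,\qquad 0\le c<1,\quad 0\le\rho_i\le1,$$

and each term has the required signs.

**Definition 2 (bounding search):** A *bounding search* knows the priors and the class of the network. It evaluates $P(F\mid x)$ at hypotheses that it may choose adaptively and at random. Its reported intervals must be valid for every network of the class that agrees with those evaluations. It has *accuracy $\varepsilon$ for the evidence* if its upper and lower bounds on $P(F)$ have ratio at most $1+\varepsilon$. It has *accuracy $\varepsilon$ for a disease* if its interval for that disease's posterior has width at most $\varepsilon$.

**Theorem 1 (cost of bounds):** There are absolute constants $c,A>0$ such that the following hold for all $n\ge2$, $r\ge2$ and $0<\varepsilon\le1/2$.

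(a) There is an NPS$_r$ network satisfying POS on which every bounding search needs at least $c\min\{2^n,\varepsilon^{-1/r}B\}$ evaluations to reach accuracy $\varepsilon$, whether for the evidence or for any one disease.

(b) There is a bounding search that, on every NPS$_r$ network, with probability at least $1-1/n$, reaches accuracy $\varepsilon$ for the evidence and all diseases within $\min\{2^n,Ar^3\varepsilon^{-1/r}B\}$ evaluations.

## 4 NETWORKS THAT RESIST SEARCH

The first construction hides one hypothesis among those of the same size. This is a standard device in oracle lower bounds (see Jensen & Korte, 1982). To carry it out with noisy ORs, I use the Möbius representation of coverage functions (see Chakrabarty & Huang, 2015).

**Theorem 2 (hidden hypothesis):** Let $1\le t<n$ and $0<\delta<1$. There are BN2O networks $N_0$ and $N_y$, one for each $y$ of size $t$, with common priors and $2^n-1$ findings, all present, such that:

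1. $N_y$ and $N_0$ have the same likelihood at every $x\ne y$.
2. In $N_0$, the hypotheses of size $t$ have total posterior at least $1-\delta$.
3. In $N_y$, the posterior of $y$ is at least $1-\delta$, and $P(F)$ is at least $1/\delta$ times its value in $N_0$.

**Proof:** Let $e^M=2^n/\delta$. For each nonempty set $T$ of diseases, create a finding with link probability 1 from each member of $T$ and leak $e^{-c_T}$. Then

$$\ln P(F\mid x)=-\sum_{T:\,T\cap x=\varnothing}c_T .$$

In $N_0$ take every $c_T=2M$, so that the log-likelihood is $-2M(2^{n-|x|}-1)$. Give each disease prior odds $\exp(-\tfrac32M2^{n-t})$. Then $\varphi$ is a concave function of $|x|$. It falls by $M2^{n-t-1}\ge M$ on moving from size $t$ to either adjacent size. This gives (2).

For $N_y$, subtract $(-1)^{|T\cap y|}M$ from $c_T$ for each $T$ containing the complement of $y$. The log-likelihood is unchanged unless $x\subseteq y$. In that case it gains $M\sum_{T'\subseteq y\setminus x}(-1)^{|T'|}$, which is $M$ for $x=y$ and zero otherwise. This gives (1). Since $y$ had maximal weight in $N_0$ and is now multiplied by $2^n/\delta$, it also gives (3). QED.

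Thus, on $N_0$, bounding $P(F)$ within a factor smaller than $1/\delta$ requires evaluating all $\binom nt$ hypotheses of size $t$. Concentration of the posterior on hypotheses with few diseases does not remove this cost. For 576 diseases, as in Henrion's application, and $t=5$, it exceeds $5\times10^{11}$.

Now take $t=\lfloor n/2\rfloor$. Unless $\Omega(B)$ hypotheses are evaluated, some unevaluated $y$ contains a given disease and another omits it. The interval for that disease must then contain $[\delta,1-\delta]$.

For small $\varepsilon$, the uncertainty can be spread over many sizes.

**Theorem 3 (wide plateau):** There is an absolute constant $0<c_0\le1$ with the following property. Let $1\le\ell\le\sqrt n$ be an integer, and fix any priors with odds at most $1/e$. There is an NPS$_r$ network with these priors and one finding, satisfying POS, on which fewer than $c_0\ell B$ evaluations cannot give accuracy better than $c_0(4\ell)^{-r}$, for the evidence or for any disease.

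**Proof:** Write $o_i$ for the prior odds and $z=(|x|-n/2)/\ell$. Define

$$\ln P(F\mid x)=-e^{-z}-\sum_{i\notin x}\Big(\ln\frac1{o_i}-\frac1\ell\Big). \qquad [3]$$

Then $w(x)$ is proportional to $\gamma(z)=\exp(-z-e^{-z})$. A difference of order $s\ge1$ of the first term in [3] equals $(-1)^{s-1}e^{-z}(1-e^{-1/\ell})^s$. The second term is affine, nonpositive and nondecreasing. So POS and NPS$_r$ hold.

Let $W=\{x:|z|\le1\}$ and $\eta=e^{-1}(4\ell)^{-r}$. Any difference of order $s\le r$ that involves a member of $W$ has its lowest corner at $z\le1$. Its magnitude is therefore at least $e^{-1}(2\ell)^{-s}\ge2^s\eta$. Hence we may add $\eta$ to [3] on *any* subset of $W$ and preserve POS and NPS$_r$. The likelihood remains at most 1, since $e^{-z}\ge\eta$ on $W$.

Because $\ell\le\sqrt n$, we have $|W|=\Omega(\ell B)$. On $W$, $\gamma\ge e^{1-e}$. The function $\gamma$ is unimodal, is at most 1, and has integral 1, so $\sum_x\gamma(z)\le(\ell+1)B$. Consequently, any quarter of $W$ has posterior mass at least an absolute constant $c_1$.

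Fix a disease $d$. By complementation, exactly half of $W$ contains $d$. Suppose fewer than $|W|/4$ hypotheses have been evaluated. Add $\eta$ to [3] on the unevaluated members of $W$ that contain $d$. No evaluation changes, but $P(F)$ is multiplied by $1+\theta$, where $c_1\eta\le\theta\le1$. The posterior $\pi$ of $d$ rises by $\theta(1-\pi)/(1+\theta)$. This is at least $c_1^2\eta/2$, since $1-\pi\ge c_1$. QED.

**Proof of Theorem 1(a):** Put $\lambda=(c_0/\varepsilon)^{1/r}/8$, so that $\lambda\ge\sqrt{c_0}\,\varepsilon^{-1/r}/8$. If $\lambda\ge1$, use Theorem 3 with $\ell=\lfloor\min\{\lambda,\sqrt n\}\rfloor$, for which $c_0(4\ell)^{-r}>\varepsilon$. If $\lambda<1$, then $\varepsilon^{-1/r}=O(1)$, and Theorem 2 with $t=\lfloor n/2\rfloor$ and $\delta=1/10$ suffices. QED.

TopN does not attain this limit. Give each disease prior odds $1/n$ and its own present finding, with link probability 1 and leak $1/n$. Every hypothesis then has relative probability 1. TopN's lower bound on their sum adds one term, called LB2, for each member of a disjoint family of partial hypotheses. Each term uses a different evaluated hypothesis and is at most $(1+1/n)^n<e$. So TopN needs $\Omega(2^n)$ evaluations to come within any fixed factor.

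## 5 SEARCH METHOD

From here on, assume that $n$ exceeds a large absolute constant and that $r\le n^{1/6}$. Otherwise Theorem 1(b) allows us to evaluate everything.

For distinct diseases $i_1,\dots,i_s$, with $2\le s\le r$, define the *prediction* and its error by

$$\hat\varphi_s(x)=-\sum_{\varnothing\ne I\subseteq\{i_1,\dots,i_s\}}(-1)^{|I|}\varphi(x^I),\qquad D_s=|\varphi(x)-\hat\varphi_s(x)|. \qquad [4]$$

If $a$ of these diseases lie outside $x$, then $\varphi(x)-\hat\varphi_s(x)$ is $(-1)^a$ times their synergy at $x\setminus\{i_1,\dots,i_s\}$. So under NPS$_r$ the prediction is an upper bound on $\varphi(x)$ when an even number of the diseases lie in $x$. It is a lower bound when that number is odd.

A sparse set of evaluations, built from Hamming codes, supplies predictions for all hypotheses at once.

**Stage 1 (cover).** Let $b=2^h-1$ be the largest number of this form with $rb\le n$. Perform $\lceil16\ln n\rceil$ independent rounds. In each round:

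1. Choose $r$ disjoint ordered blocks of $b$ diseases uniformly at random.
2. Label each block by the nonzero vectors of $\mathbb F_2^h$, and give it an independent uniform target in $\mathbb F_2^h$.
3. Say that $x$ *matches* a block if the labels of its diseases in that block sum to the target. Evaluate every hypothesis that matches some block.

A round costs at most $r2^n/(b+1)\le2r^22^n/n$ evaluations, so the stage costs $O(r^2B)$.

If $x$ matches no block, then block $s$ contains exactly one disease $i_s$ whose toggle produces a match. Every hypothesis needed in [4] has therefore been evaluated. Conditional on no match, $(i_1,\dots,i_r)$ is a uniformly random tuple of distinct diseases.

Let $U(x)$ and $L(x)$ be the best upper and lower bounds on $w(x)$ given by $e^{\hat\varphi_2}$ and $e^{\hat\varphi_r}$ over all rounds. Their default values are $\infty$ and 0. For evaluated hypotheses, both equal $w(x)$.

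**Stage 2 (best first).** Evaluate the remaining hypotheses in decreasing order of $U(x)-L(x)$, each time setting both bounds to $w(x)$. Stop when $\sum_xU(x)\le(1+\varepsilon)\sum_xL(x)$.

Stage 2 is Henrion's maximum-error rule applied to complete hypotheses. The inequalities $L\le w\le U$ hold at all times, whatever the random choices.

## 6 SYNERGY AMONG THE PROBABLE HYPOTHESES

If pairwise synergies have magnitude $\ell^{-2}$, we might expect $\varphi$ to stay near its peak for only about $\ell$ consecutive sizes. The difficulty is that $\varphi$ need not be concave along a chain of hypotheses, since each step adds a different disease. This section proves the expected bound nonetheless. Its results apply to any set function with the signs of Definition 1.

**Lemma 1 (monotone functions):** Let $z$ be a random subset of a finite set, uniform given its size, with no size having probability above $\mu$. Let $h$ be monotone, with values in an interval of length $R$.

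(a) If $J$ is a uniform $u$-set outside $z$, then $E|h(z\cup J)-h(z)|\le u\mu R$. Outcomes with no room for $J$ count as zero.

(b) If $i$ is a uniform element of the ground set, then $E|h(z^i)-h(z)|\le2\mu R$.

**Proof:** Let $\bar h_t$ be the mean of $h$ on sets of size $t$. By monotonicity, the expectation in (a) is at most $\mu\sum_t|\bar h_{t+u}-\bar h_t|\le u\mu R$. For (b), apply this with $u=1$ to additions and to removals. QED.

To form a *random chain*, order the diseases uniformly at random and draw $m$ independently from the binomial distribution with parameters $n$ and $1/2$. Let $x_t$ consist of the first $m+t$ diseases. Then $x_0$ is uniform. Given $x_0$, the two halves of the chain add and remove uniformly random diseases, independently of each other.

The distribution of $m$ is unimodal, with no atom above $1/\sqrt n$. Hence:

$$\text{shifting all indices by }u\text{ changes the probability of any event by at most }|u|/\sqrt n. \qquad [5]$$

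Only indices $|t|\le2\sqrt n$ will be used. The exponentially rare outcomes in which these run off an end of the chain are discarded, and their probability is absorbed in the error terms.

The next lemma says that, at most hypotheses, the gain from the next $u$ diseases is distributed much like the gain from the last $u$. For $u=1$, the calculation is essentially one used for polynomial threshold functions by Diakonikolas et al. (2010).

**Lemma 2 (forward and backward gains):** Let $\varphi$ be submodular, $\tau$ real, and $1\le u\le\sqrt n$. Put

$$p(x)=\Pr[\varphi(x_u)-\varphi(x_0)<\tau\mid x_0=x],\qquad q(x)=\Pr[\varphi(x_0)-\varphi(x_{-u})<\tau\mid x_0=x].$$

Then $E(p-q)^2=O(u/\sqrt n)$.

**Proof:** Let $h_J(z)$ be the indicator of $\varphi(z\cup J)-\varphi(z)<\tau$, for $z$ disjoint from $J$. By submodularity it is monotone in $z$. Put $J=x_u\setminus x_0$ and $K=x_{2u}\setminus x_u$. Up to errors $O(u/\sqrt n)$,

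$$\begin{aligned}
E\,p^2&=E\,h_J(x_0)\,h_K(x_0),\\
E\,pq&=E\,h_J(x_0)\,h_K(x_0\cup J),\\
E\,q^2&=E\,h_J(x_0\cup K)\,h_K(x_0\cup J).
\end{aligned}$$

For the first line, two independent $u$-sets outside a balanced hypothesis intersect with probability $O(u^2/n)=O(u/\sqrt n)$. Conditional on being disjoint, they are distributed as $J$ and $K$. For the second, use the independence of the two halves of the chain and shift by $u$. For the third, argue as for the first with sets inside the hypothesis, and shift by $2u$.

Now condition on $K$ and apply Lemma 1(a). It shows that $h_K(x_0\cup J)=h_K(x_0)$ except with probability $O(u/\sqrt n)$. The same holds with $J$ and $K$ exchanged. So the three expectations agree up to $O(u/\sqrt n)$. QED.

In the remaining lemmas, $(i_1,\dots,i_r)$ is a uniformly random tuple of distinct diseases.

**Lemma 3 (pairwise synergy):** Let $\varphi$ be submodular, let $\ell\ge1$ be an integer, and let $\beta$ be the fraction of hypotheses with $\varphi>1$. The hypotheses satisfying

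$$\varphi(x)\ge-1\quad\text{and}\quad\Pr[D_2>\ell^{-2}]>1/16 \qquad [6]$$

form a fraction $O(\beta+\ell/\sqrt n)$.

**Proof:** We may assume $\ell\le\sqrt n$, and we need only count hypotheses with $|\varphi(x)|\le1$.

*Step 1: most of these hypotheses have level surroundings.* Call $x$ *level at distance $u$* if, given $x_0=x$, each of the events $|\varphi(x_u)-\varphi(x)|>2$ and $|\varphi(x_{-u})-\varphi(x)|>2$ has probability at most $1/100$. Fix $1\le u\le\ell$.

A rise of more than 2 from $x$, in either direction along the chain, ends at a hypothesis with $\varphi>1$. By [5] and Markov's inequality, such a rise has conditional probability at most $1/400$ in each direction, except for a fraction $O(\beta+u/\sqrt n)$ of hypotheses.

Apply Lemma 2 with $\tau=-2$ and with $\tau$ just above 2, and use Chebyshev's inequality. Outside a further fraction $O(u/\sqrt n)$, the probability of a fall of more than 2 in either direction is within $1/200$ of the probability of such a rise in the other direction. Thus the hypotheses with $|\varphi|\le1$ that are not level at distance $u$ form a fraction $O(\beta+\ell/\sqrt n)$. Every hypothesis is level at distance 0.

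*Step 2: strong synergy gives a likely event on the chain.* Write $D(x;i,j)$ for $D_2$ at the pair $i,j$. Let $X$ be the set of hypotheses with $|\varphi(x)|\le1$ for which

$$\Pr[i\ne j,\ D(x;i,j)>\ell^{-2}]\ge1/20,$$

where $j$ is uniform outside $x$ and $i$ is an independent uniform disease. A hypothesis satisfying [6] and $\varphi(x)\le1$ belongs either to $X$ or to the analogous set with $j$ inside $x$. Complementing all hypotheses preserves submodularity and exchanges these cases, so it suffices to bound $X$.

Take a random chain and an independent uniform disease $i$. Put $J=x_\ell\setminus x_0$, and let $j_u$ be the disease added to $x_u$ to form $x_{u+1}$. For $0\le u<\ell$, let $E_u$ be the event

$$i\notin J,\qquad D(x_u;i,j_u)>\ell^{-2},\qquad|\varphi(x_\ell)-\varphi(x_0)|\le4 .$$

Shift the chain so that $x_u$ becomes its origin. If the origin is in $X$ and is level at distances $u$ and $\ell-u$, the shifted event has conditional probability at least $1/20-2/100-\ell/n\ge1/50$. By Step 1 and [5], for every $u$,

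$$|X|/2^n\le50\Pr[E_u]+O(\beta+\ell/\sqrt n). \qquad [7]$$

*Step 3: these events are rare on average.* Given $J$, the function $G(z)=\varphi(z\cup J)-\varphi(z)$ is monotone on sets disjoint from $J$. For $i\notin J$,

$$|G(x_0)-G(x_0^i)|=\sum_{u=0}^{\ell-1}D(x_u;i,j_u),$$

because the signed terms telescope and all have the same sign.

Let $h$ be $G$ clipped to $[-5,5]$. If $\nu\ge1$ of the events $E_u$ occur, then $|G(x_0)|\le4$, and so

$$|h(x_0)-h(x_0^i)|\ge\min\{1,\nu/\ell^2\}=\nu/\ell^2.$$

Lemma 1(b), applied conditionally on $J$, now gives $\sum_u\Pr[E_u]=O(\ell^2/\sqrt n)$. Some $u$ therefore has $\Pr[E_u]=O(\ell/\sqrt n)$. Substitute it in [7]. QED.

**Lemma 4 (synergy of order $r$):** Under NPS$_r$, with $\beta$ and $\ell$ as in Lemma 3, the hypotheses satisfying $\varphi(x)\ge-1$ and $\Pr[D_r>\ell^{-r}]>1/8$ form a fraction $O(\beta+r\ell/\sqrt n)$.

**Proof:** Fix $3\le s\le r$ and $i_1,\dots,i_{s-1}$. The error $D_{s-1}$ depends only on the other coordinates of $x$. Since synergies of orders $s-1$ and $s$ have constant signs, it is monotone in those coordinates, and

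$$D_s=|D_{s-1}(x)-D_{s-1}(x^{i_s})|.$$

Put $h=\min\{D_{s-1},2\ell^{1-s}\}$. If $D_{s-1}\le\ell^{1-s}$ and $D_s>\ell^{-s}$, then $|h(x)-h(x^{i_s})|\ge\ell^{-s}$. By Lemma 1(b) and Markov's inequality, this has probability $O(\ell/\sqrt n)$ over uniform $x$ and the tuple.

Summing over $s$, the event that $D_2\le\ell^{-2}$ and $D_r>\ell^{-r}$ has probability $O(r\ell/\sqrt n)$. Its conditional probability given $x$ exceeds $1/16$ only for a fraction $O(r\ell/\sqrt n)$ of hypotheses. Combine this with Lemma 3. QED.

Very improbable hypotheses may have enormous synergies. We need a separate argument that their upper bounds are small.

**Lemma 5 (uphill neighbors):** Let $\varphi$ be submodular, let $a\ge0$, and let $\beta$ be the fraction of hypotheses with $\varphi>0$. For all $x$ outside a fraction $O(\beta+1/\sqrt n)$, the following hold together with probability at least $1/8$:

1. $\hat\varphi_2(x)$ is an upper bound on $\varphi(x)$.
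2. $\hat\varphi_2(x)\le\varphi(x^{i_1})$.
3. If $\varphi(x)<-2a$, then $\hat\varphi_2(x)\le-a$.

**Proof:** Write $j=i_1$, $i=i_2$ and $g(z)=\varphi(z^j)-\varphi(z)$. Then $\hat\varphi_2(x)=\varphi(x^j)-g(x^i)$.

Use Lemma 2 with $u=1$ and $\tau=0$. Outside a fraction $O(1/\sqrt n)$, the hypothesis $x$ is balanced and $|p-q|\le1/100$. The event $g(x)\ge0$ has probability $1-p$ when $j$ lies outside $x$, and at least $q$ when $j$ lies inside. The pair $i,j$ lies wholly outside $x$ with probability at least $0.24$, and wholly inside with probability at least $0.24$. So with probability at least $0.24\times0.99$, the prediction is an upper bound and $g(x)\ge0$.

Now exclude the three events

$$\varphi(x^j)>0,\qquad g(x)\ge0>g(x^i),\qquad g(x)\ge a>g(x^i).$$

Over uniform $x$, the first has probability $\beta$. The others have probability $O(1/\sqrt n)$ by Lemma 1(b), since $g$ is monotone once $j$ and its membership in $x$ are fixed. Outside a fraction $O(\beta+1/\sqrt n)$, their total conditional probability is at most $1/10$. This leaves probability greater than $1/8$.

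On what remains, $g(x^i)\ge0$, which gives (2). It also gives (3) when $\varphi(x^j)\le-a$. If instead $\varphi(x^j)>-a$ and $\varphi(x)<-2a$, then $g(x)>a$. Hence $g(x^i)\ge a$, and since $\varphi(x^j)\le0$, (3) follows again. QED.

## 7 BOUNDS ON THE ERRORS OF THE COVER

**Theorem 4 (few large errors):** There is an absolute constant $A_1$ such that, on every NPS$_r$ network, the following holds after Stage 1 with probability at least $1-1/n$. For every real $k\ge2$,

$$\#\Big\{x:\ U(x)-L(x)>\frac{9Z}{k^{r+1}B}\Big\}\le A_1r^3kB. \qquad [8]$$

**Proof:** Let $U^*(x)$ be the least value such that one random tuple supplies an upper bound on $w(x)$ of at most $U^*(x)$ with probability at least $1/8$. Define $L^*(x)$ correspondingly for lower bounds. These values do not depend on $k$.

Each round either evaluates $x$ or supplies a random tuple. So $U(x)\le U^*(x)$ and $L(x)\ge L^*(x)$, except with probability $2(7/8)^{16\ln n}\le2/n^2$. By Markov's inequality, with probability at least $1-1/n$ there are at most $B$ exceptions. It remains to prove [8] for $U^*-L^*$.

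Fix $k$ and rescale $w$ so that $Z=kB$. The threshold in [8] becomes $9k^{-r}$. For every $\sigma\ge0$, the fraction of hypotheses with $\varphi>\sigma$ is at most $e^{-\sigma}k/\sqrt n$. Discard the unbalanced hypotheses and those with $\varphi>0$, a fraction $O(k/\sqrt n)$ in all.

For hypotheses with $\varphi(x)<-2r\ln k$, apply Lemma 5 with $a=r\ln k$. Outside a fraction $O(k/\sqrt n)$, it gives $U^*(x)\le k^{-r}$.

Every other hypothesis satisfies $-\sigma\le\varphi(x)\le1-\sigma$ for some integer $1\le\sigma\le\lceil2r\ln k\rceil$. Put

$$d_\sigma=\min\{1,e^\sigma k^{-r}\},\qquad \ell_\sigma=\lceil(\sigma/d_\sigma)^{1/r}\rceil\le1+\sigma(1+ke^{-\sigma/r}).$$

Apply Lemma 4 to $\varphi/\sigma$ with $\ell=\ell_\sigma$. Outside a fraction $O((e^{-\sigma}k+r\ell_\sigma)/\sqrt n)$, the hypotheses at this level have $D_r\le d_\sigma$ with probability at least $7/8$.

For balanced $x$, the number of tuple members in $x$ has each parity with probability at least $1/4$, as one sees by conditioning on the first $r-1$ members. So an upper bound within $d_\sigma$ of $\varphi(x)$ occurs with probability at least $1/8$, and so does such a lower bound. Therefore

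$$U^*(x)-L^*(x)\le e^{1-\sigma}(e^{d_\sigma}-e^{-d_\sigma})\le3e^{1-\sigma}d_\sigma<9k^{-r}.$$

Finally, $\sum_\sigma\ell_\sigma=O(r^2\ln^2k+r^2k)=O(r^2k)$. The exceptions over all levels thus form a fraction $O(r^3k/\sqrt n)$. QED.

## 8 FROM WEIGHTS TO ABSOLUTE PROBABILITIES

**Proof of Theorem 1(b):** Suppose [8] holds, and fix $k\ge2$. After $A_1r^3kB$ evaluations in Stage 2, no error above the threshold for $k$ remains. Group the remaining errors between the thresholds for $2^tk$ and $2^{t+1}k$. This gives

$$\sum_x\big(U(x)-L(x)\big)\le\sum_{t\ge0}A_1r^32^{t+1}kB\cdot\frac{9Z}{(2^tk)^{r+1}B}\le24A_1r^3k^{-r}Z. \qquad [9]$$

Choose $k=\max\{2,(48A_1r^3/\varepsilon)^{1/r}\}$, which is $O(\varepsilon^{-1/r})$. The total error is then at most $\varepsilon Z/2$. Hence $\sum L\ge Z/2$ and $\sum U\le(1+\varepsilon)\sum L$. The two stages have used $O(r^3\varepsilon^{-1/r}B)$ evaluations, and no hypothesis need be evaluated twice.

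For any set $H$ of hypotheses, let $L(H)$ and $U(H)$ be the sums of the bounds over $H$. As in Henrion (1991),

$$\frac{L(H)}{L(H)+U(H^c)}\le P(H\mid F)\le\frac{U(H)}{U(H)+L(H^c)}. \qquad [10]$$

Both partial derivatives of $a/(a+b)$ have magnitude at most $1/(a+b)$. So the width of [10] is at most $\sum(U-L)/\sum L\le\varepsilon$. This holds at once for every disease and every combination of diseases. QED.

## 9 WORST-CASE PERFORMANCE

**Corollary 1 (noisy ORs):** For BN2O networks with positive likelihood and $0<\varepsilon\le1/2$, accuracy $\varepsilon$ is reached within $O(B\log^3(1/\varepsilon))$ evaluations with probability at least $1-1/n$. In the worst case $\Omega(B)$ evaluations are necessary.

**Proof:** Use Theorem 1(b) with $r=1+\lceil\log_2(1/\varepsilon)\rceil$, and Theorem 2. QED.

So the generalization from the noisy OR to NPS has a price. For accuracy $1/n$, a search that may assume noisy ORs evaluates a vanishing fraction of the hypotheses. A search that may assume only NPS must, in the worst case, evaluate a constant fraction.

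**Corollary 2 (estimates):** Let $0<\varepsilon\le1/4$. Under NPS$_2$, $O(B+\varepsilon^{-2})$ evaluations suffice to estimate $P(F)$ with relative error $\varepsilon$, or a given disease's posterior with additive error $\varepsilon$, with probability at least $2/3$. For either task $\Omega(B)$ evaluations are necessary.

**Proof:** Run the search with $r=2$ to accuracy $1/2$. Then draw $x$ with probability proportional to $U(x)$, and accept it with probability $w(x)/U(x)$. Accepted hypotheses have exactly the posterior distribution, and the acceptance probability is $Z/\sum U\ge2/3$. Thus $O(\varepsilon^{-2})$ draws give both estimates.

For the lower bound, use Theorem 2 with $t=\lfloor n/2\rfloor$ and $\delta=1/10$. To distinguish $P(F)$ in $N_0$ from $P(F)$ in $N_y$, the run on $N_0$ must evaluate $y$ with probability at least $1/3$. To distinguish the posterior of $d$ in $N_y$ and $N_{y'}$, where $d\in y$ and $d\notin y'$, it must evaluate $y$ or $y'$ with probability at least $1/3$. Averaging over $y$ and $y'$ gives $\Omega(B)$. QED.

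This is a worst-case counterpart of the gap that Henrion observed between intervals and estimates. Under NPS alone, no improvement in the bounding theorems can close it.

**Corollary 3 (most probable hypothesis):** Under NPS$_2$, a most probable hypothesis can be found and certified within $O(B)$ evaluations with probability at least $1-1/n$. In the worst case $\Omega(B)$ evaluations are necessary.

**Proof:** Rescale so that $\max\varphi=0$, and apply Lemma 5 with $\beta=0$. For all but $O(B)$ hypotheses, each round of Stage 1, run with $r=2$, has probability at least $1/8$ of bounding $w(x)$ by an evaluated weight. As in Theorem 4, with probability at least $1-1/n$ only $O(B)$ upper bounds then exceed the largest evaluated weight. Evaluate those hypotheses. The lower bound follows from Theorem 2. QED.

Table 1: Worst-case numbers of evaluations, where $B=2^n/\sqrt n$

| Knowledge | Task | Evaluations |
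| --- | --- | --- |
| NPS, with TopN's bounds | bound $P(F)$ within a fixed factor | $\Omega(2^n)$ |
| NPS | bounds, $1/n\le\varepsilon\le1/2$ | $\Theta(B\varepsilon^{-1/2})$ |
| NPS$_r$, $r$ fixed | bounds, $n^{-r/2}\le\varepsilon\le1/2$ | $\Theta(B\varepsilon^{-1/r})$ |
| Leaky noisy OR | bounds, $\varepsilon\le1/2$ | $\Omega(B)$ and $O(B\log^3(1/\varepsilon))$ |
| NPS | estimates, $B^{-1/2}\le\varepsilon\le1/4$ | $\Theta(B)$ |
| NPS | most probable hypothesis | $\Theta(B)$ |

## CONCLUSIONS

At fixed accuracy, negative product synergy is worth a factor of order $\sqrt n$ over exhaustive evaluation in the worst case. TopN's bounds do not collect this factor, and no bounds can collect more. Beyond that threshold, the highest order of synergy whose alternating sign is known determines the rate of convergence.

These results measure the information in qualitative knowledge, and they do not give a fast algorithm. The search keeps bounds for all $2^n$ hypotheses, so its bookkeeping is exponential. The lower bounds concern methods that see the likelihood only through evaluations, and they do not predict performance on typical clinical cases. I have not determined whether a deterministic search attains the same counts, or the exact dependence on $\varepsilon$ for noisy ORs.

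### References

Chakrabarty, D. & Huang, Z. (2015). Recognizing coverage functions. *SIAM Journal on Discrete Mathematics*, 29.

Diakonikolas, I., Harsha, P., Klivans, A., Meka, R., Raghavendra, P., Servedio, R. & Tan, L.-Y. (2010). Bounding the average sensitivity and noise sensitivity of polynomial threshold functions. *Proceedings of STOC*.

Djolonga, J., Jegelka, S. & Krause, A. (2018). Provable variational inference for constrained log-submodular models. *Advances in Neural Information Processing Systems*, 31.

Djolonga, J. & Krause, A. (2014). From MAP to marginals: Variational inference in Bayesian submodular models. *Advances in Neural Information Processing Systems*, 27.

Feige, U., Mirrokni, V. & Vondrák, J. (2011). Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40.

Foldes, S. & Hammer, P. L. (2005). Submodularity, supermodularity, and higher-order monotonicities of pseudo-Boolean functions. *Mathematics of Operations Research*, 30.

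Gotovos, A., Hassani, S. H. & Krause, A. (2015). Sampling from probabilistic submodular models. *Advances in Neural Information Processing Systems*, 28.

Hansel, G. (1966). Sur le nombre des fonctions booléennes monotones de $n$ variables. *Comptes Rendus de l'Académie des Sciences, Paris*, 262.

Heckerman, D. (1989). A tractable inference algorithm for diagnosing multiple diseases. *Proceedings of the Fifth Workshop on Uncertainty in Artificial Intelligence*. arXiv:1304.1511.

Henrion, M. (1991). Search-based methods to bound diagnostic probabilities in very large belief nets. *Proceedings of the Seventh Conference on Uncertainty in Artificial Intelligence*.

Jaakkola, T. S. & Jordan, M. I. (1999). Variational probabilistic inference and the QMR-DT network. *Journal of Artificial Intelligence Research*, 10.

Jensen, P. M. & Korte, B. (1982). Complexity of matroid property algorithms. *SIAM Journal on Computing*, 11.

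Rote, G. (1992). The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48.
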